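# How Much Data Does Exhaustive Search Save in MDL Learning of Bayesian Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

[Tian, 2000] computed optimal parent sets under the minimum description length (MDL) score and observed that the greedy algorithm K3 nearly always finds them too. We ask how much more data K3 needs than exhaustive search to recover a node's parents. For a binary node with many parents and a uniformly random probability table, the factor is at most $6\ln 2-3\approx1.159$. The parents may be dependent, provided that their conditional probabilities are bounded away from zero and the other candidates are independent of the family. Uniformly distributed parents attain the bound, and for them each method jumps from almost no parents to all of them. We find the exact factor for every symmetric Beta prior. We also show that K3 without its stopping rule loses nothing.

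## 1 Introduction

Learning a Bayesian network with a scoring function requires a choice of search method. Exhaustive search finds the best score and is expensive. Greedy search is cheap, but can fail at every sample size, for example on a parity function.

The branch-and-bound algorithm of [Tian, 2000] allowed the two to be compared under the MDL score. The experiments left two observations unexplained. First, K3 returned the optimum in almost every run. Second, in a dense random network, several nodes with more than four parents still had the empty set as their optimal parent set after 16000 cases.

This paper measures the advantage of exhaustive search in units of data. We draw a node's table at random and compare the sample sizes at which the two methods recover its parents. The worst ratio over the distributions of the parents turns out to be an explicit constant $\kappa\le2\ln2$ that depends only on the prior on the table. Its source is a sharp inequality: per parameter, adding one parent gains on average at least $1/\kappa$ of the information gained by adding all the missing parents. Behavior like both of Tian's observations appears in this model.

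Section 2 sets up the model and Section 3 discusses earlier results. Section 4 proves the inequality. Section 5 bounds the fluctuations of the scores, and Section 6 derives the sample sizes. Section 7 gives examples and Section 8 lists open questions.

## 2 The Learning Problem

Given a variable ordering, parent sets are chosen separately. We therefore consider one node $Y$ with candidate parents $X_1,\dots,X_n$, all taking values $\pm1$. For $N$ independent cases, the score of $S\subseteq\{1,\dots,n\}$ is

$$MDL(S)=N\hat H(Y|X_S)+2^{|S|}\frac{\ln N}{2},\tag{1}$$

where $\hat H$ is the empirical conditional entropy in nats. K3 starts from the empty set and repeatedly adds the variable that gives the best score. It stops when no addition lowers the score. We write $S+i$ for $S\cup\{i\}$.

The true parent set is $PA=\{1,\dots,k\}$. We assume the following.

- **(A1)** The parents have a joint distribution $p$ in which each parent takes each value with probability at least $\delta>0$, given any values of the other parents.
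- **(A2)** The remaining candidates are jointly independent of $(X_{PA},Y)$, and $\ln n=o(k)$.
- **(A3)** The $2^k$ entries $P(Y=1|X_{PA}=x)$ are drawn independently from $\mathrm{Beta}(\alpha,\alpha)$. We allow $\alpha=0$, meaning that each entry is 0 or 1 with equal probability.

We fix $\alpha$ and $\delta$ and let $k\to\infty$. The quantities $p$, $n$ and $N\ge2^k$ may depend on $k$. "With high probability" (w.h.p.) refers to both the table and the data. Every $o(\cdot)$ is uniform over the sets involved.

Let $f(x)=E[Y|X_{PA}=x]$, and let $R$ have the common law of the $f(x)$. It is symmetric, with variance $\sigma^2=1/(2\alpha+1)$. A $\pm1$ variable with mean $y$ has entropy $\ln2-\phi(y)$, where

$$\phi(y)=\sum_{m\ge1}\frac{y^{2m}}{2m(2m-1)}.\tag{2}$$

Note that $\phi(y)-y^2/2$ is convex and $\phi(y)\le y^2\ln2$. Define

$$J=E\phi(R),\qquad\kappa=2J/\sigma^2\in(1,2\ln2].$$

A *cell* $c$ of $S$ is an instantiation of $X_S$. It has probability $P(c)$, and $y_c=E[Y|c]$. Put

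$$\Phi(S)=\ln2-H(Y|X_S)=\sum_cP(c)\phi(y_c).$$

Let $\hat\Phi(S)$ be the empirical version, and let $G(S)$ be the expectation of $\Phi(S)$ over the table. All three are nondecreasing in $S$. Then

$$\frac{MDL(S)}N=\ln2-\hat\Phi(S)+u(S),\qquad u(S)=\frac{2^{|S|-k}}\tau,\qquad\tau=\frac N{2^{k-1}\ln N}.\tag{3}$$

Adding a variable to $S$ increases the penalty by $u(S)$. The threshold for exhaustive search will be determined by

$$\lambda=\min_{S\subsetneq PA}\frac{G(PA)-G(S)}{1-2^{|S|-k}}.\tag{4}$$

We have $G(PA)=J$. By (A1) and the convexity of $\phi(y)-y^2/2$, removing one parent lowers $G$ by at least $\sigma^2\delta/2$. Hence

$$\sigma^2\delta/2\le\lambda\le J/(1-2^{-k}).\tag{5}$$

## 3 Previous Work

[Cooper and Herskovits, 1992] introduced the greedy algorithm K2, with a score derived from the prior (A3) for $\alpha=1$. K3 is its MDL version [Bouckaert, 1994]. Exact search was developed in [Suzuki, 1996] and [Tian, 2000], and its pruning rules were improved in [de Campos et al., 2018]. [Koivisto, 2006] proved the exact problem LOGSNP-hard. [Friedman and Yakhini, 1996] and [Zuk et al., 2006] studied the data needed by the optimum of the score.

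The closest results concern greedy identification of the relevant variables of a Boolean function. [Akutsu et al., 2003] gave an average-case analysis for uniform inputs, and [Arpe and Reischuk, 2006] characterized success in Fourier terms. [Brutzkus et al., 2020] showed that ID3 succeeds with $2^{O(k)}\log n$ cases under smoothed product distributions. [Chandrasekaran and Klivans, 2025] treated smoothed Markov random fields with a different algorithm. The last two allow every function and perturb the inputs, whereas we fix the inputs and randomize the table. For Bayesian networks, [Gao and Aragam, 2021] bounded the sample size of a local search in terms of assumed information gaps.

These results give sufficient sample sizes. We know of none that compares greedy and exact optimization of the same score up to a constant factor. We determine that constant, and allow dependent parents.

Several ideas are borrowed. Comparing single gains with joint gains underlies the submodularity ratio of [Das and Kempe, 2011]. The moment bound (9) is a Khinchine-type comparison, proved by the coefficient method familiar from [Nayar and Oleszkiewicz, 2012]. Applying an information criterion to a whole greedy path is known in linear regression [Ing and Lai, 2011]. That is also the setting of the "all-or-nothing" transition of [Reeves et al., 2019].

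## 4 The Value of a Greedy Step

In this section $X_1,\dots,X_j$ have any strictly positive distribution $\pi$, and $Y$ depends on them through a table drawn as in (A3). With expectations taken over the table, let

$$g=E\,I(Y;X_1,\dots,X_j),\qquad g_i=E\,I(Y;X_i).$$

Write $W_\pi=\sum_x\pi(x)f(x)$, and let $C=\sum_x\pi(x)^2$ be the collision probability. For a coordinate $i$, let $a=\pi(x_i=1)$ and $b=1-a$. Let $\pi_\pm$ be the distributions given $x_i=\pm1$, and $C_\pm$ their collision probabilities. Then $C=a^2C_++b^2C_-$. Finally put

$$\Delta_i=ab(C_++C_-),\qquad\mu_{2m}=ER^{2m},\qquad h_m=\frac{\mu_{2m}}{2m(2m-1)},\qquad F(z)=\sum_{m\ge1}h_mz^m.$$

We prove three inequalities:

$$g\le\kappa(1-C)F'(C),\tag{6}$$

$$g_i\ge F'(C)\Delta_i,\tag{7}$$

$$1-C\le\frac{2^j-1}j\sum_i\Delta_i.\tag{8}$$

**1. The joint gain (6).** We have $\mu_{2m}=(2m-1)!!/d_m$, where $d_m=\prod_{l=1}^m(2\alpha+2l-1)$. Since $d_rd_s\le d_{r+s}$, the multinomial expansion gives

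$$EW_\pi^{2m}=\frac{(2m)!}{2^m}\sum_{\sum_xm_x=m}\ \prod_x\frac{\pi(x)^{2m_x}}{m_x!\,d_{m_x}}\ge\mu_{2m}C^m.\tag{9}$$

Therefore

$$g=J-E\phi(W_\pi)\le F(1)-F(C)=(1-C)\sum_{r\ge1}C^{r-1}\sum_{m\ge r}h_m.$$

Put $e_m=mh_m$. It suffices to show that $\sum_{m\ge r}h_m\le\kappa e_r$ for every $r$. The $e_m$ decrease to zero, with $e_{m+1}/e_m=(2m-1)/(2\alpha+2m+1)$. Thus

$$h_m=\frac{2\alpha+2m+1}{m(2\alpha+2)}\,(e_m-e_{m+1}),$$

and the first factor decreases in $m$. The ratio $\sum_{m\ge r}h_m/e_r$ is the mean of this factor over $m\ge r$, with weights $e_m-e_{m+1}$. So the ratio is largest at $r=1$, where it equals $\kappa$.

**2. A single gain (7).** The variables $U=W_{\pi_+}$ and $V=W_{\pi_-}$ are independent and symmetric, and

$$g_i=E[a\phi(U)+b\phi(V)-\phi(aU+bV)].$$

Let $t=a-b$ and $P_m(t)=1+t+\dots+t^{2m-2}$. Only even powers survive in the expansion of $E(aU+bV)^{2m}$. For even $r$ we use

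$$U^rV^{2m-r}\le\tfrac r{2m}U^{2m}+\left(1-\tfrac r{2m}\right)V^{2m}.$$

The resulting coefficients of $EU^{2m}$ and $EV^{2m}$ are $a(1+t^{2m-1})/2$ and $b(1-t^{2m-1})/2$. Hence

$$E[aU^{2m}+bV^{2m}-(aU+bV)^{2m}]\ge ab\,[P_m(t)EU^{2m}+P_m(-t)EV^{2m}].\tag{10}$$

Since $P_m(\pm t)\ge0$, we may apply (9) to $U$ and $V$. By (2), it remains to prove

$$P_m(t)C_+^m+P_m(-t)C_-^m\ge m(C_++C_-)C^{m-1}.$$

This is an equality for $m=1$. Let $m\ge2$ and $\rho=a^2+b^2=(1+t^2)/2$. Young's inequality and then Jensen's inequality give

$$m\,\frac{C_++C_-}2\Big(\frac C\rho\Big)^{m-1}\le\frac{C_+^m+C_-^m}2+(m-1)\frac{a^2C_+^m+b^2C_-^m}\rho.$$

After multiplying by $2\rho^{m-1}$, we see that it suffices to show

$$P_m(t)\ge\rho^{m-1}+2(m-1)a^2\rho^{m-2},$$

together with the same inequality for $-t$ and $b$. Now

$$P_m(t)=\frac{1+t^{2m-2}}2+2a^2\sum_{r=0}^{m-2}t^{2r}.$$

The first term is at least $\rho^{m-1}$ by convexity. The sum is $m-1$ times the mean of $z^{m-2}$ over $[t^2,1]$, so it is at least $(m-1)\rho^{m-2}$. The case of $-t$ is identical.

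**3. The collision inequality (8).** Let $q=2^j-1$ and $o_i=\pi(x_i=-1)/\pi(x_i=1)$. Then $\Delta_i=\sum_x\pi(x)^2o_i^{x_i}$. With $w(x)=1+\frac qj\sum_io_i^{x_i}$, inequality (8) says that $\sum_x\pi(x)^2w(x)\ge1$. By Cauchy–Schwarz, this follows from

$$Z:=\sum_x\frac1{w(x)}\le1.\tag{11}$$

We have

$$Z=\int_0^\infty e^{-s}\prod_{i=1}^j\left(e^{-sqo_i/j}+e^{-sq/(jo_i)}\right)ds.$$

By Hölder's inequality we may therefore assume that all the $o_i$ equal one number $e^\theta$. Then $w(x)=A+B\bar x$, where $A=1+q\cosh\theta$, $B=q\sinh\theta$, and $\bar x$ is the mean of the coordinates. Note that $A^2-B^2=q^2-1+2A$. Pairing $x$ with $-x$ gives

$$Z=\sum_x\frac A{A^2-B^2\bar x^2}.$$

The two constant vectors contribute $1-(q^2-1)/(A^2-B^2)$. This settles $j=1$.

For $j\ge2$, put $\beta=B^2/A^2$. Let $\zeta$ be the mean of $\bar x^2/(1-\bar x^2)$ over the other $q-1$ vectors. These vectors contribute at most $(q-1)(1+\beta\zeta)/A$. With $v=(q+1)/A\le1$, we therefore need

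$$(1+\beta\zeta)(1-\beta)\le v.$$

Let $\gamma=(q-1)/(q+1)$. If $j=2$, then $\zeta=0$. If $j\ge3$, the nonconstant vectors satisfy $1-\bar x^2\ge4(j-1)/j^2$, and their mean of $\bar x^2$ is at most $1/j$. Then $\zeta\le j/(4(j-1))\le3/8$. In both cases $2\zeta\le\gamma$.

The formula for $A^2-B^2$ gives $1-\beta=v(1-\gamma(1-v))\ge v^2$, so $\beta\le2(1-v)$. Hence

$$(1+\beta\zeta)(1-\beta)\le v\,(1+\gamma(1-v))(1-\gamma(1-v))\le v,$$

which proves (11).

Combining (6)–(8), and using continuity to allow zeros in $\pi$, we obtain our first result.

**Theorem 1** *For every $j$, every distribution of binary variables $X_1,\dots,X_j$, and a table drawn as in (A3),*

$$\frac{E\,I(Y;X_1,\dots,X_j)}{2^j-1}\le\frac\kappa j\sum_{i=1}^jE\,I(Y;X_i).$$

Let $S\subsetneq PA$ miss $j$ parents. Apply the theorem in each cell of $S$, average over the cells, and use (4). This gives

$$\max_{i\in PA\setminus S}\,[G(S+i)-G(S)]\ge\frac{G(PA)-G(S)}{\kappa(2^j-1)}\ge\frac\lambda\kappa\,2^{-j}.\tag{12}$$

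## 5 Fluctuations of the Score

The path of K3 depends on the table and the data, so we need bounds that hold for all sets at once. For a candidate $i\notin S$, let $c\pm$ be the two halves into which $X_i$ splits a cell $c$ of $S$. Put

$$w_c=\frac{P(c+)P(c-)}{P(c)},\qquad Q(S,i)=\sum_cw_c(y_{c+}-y_{c-})^2.$$

### 5.1 The table

We show that w.h.p.

$$\Phi(S)=G(S)+o(1)\quad\text{for all }S\subseteq PA.\tag{13}$$

We also show that for each $\epsilon>0$ there is a constant $j_0$ such that w.h.p.

$$\max_{i\in PA\setminus S}Q(S,i)\ge(1-\epsilon)\sigma^22^{-j}\quad\text{for all }S\subseteq PA\text{ with }j=k-|S|\ge j_0.\tag{14}$$

Condition (A1) passes to marginal and conditional distributions. In particular $P(c)\le(1-\delta)^{|S|}$. Different cells use disjoint entries of the table. For $|S|\ge\sqrt k$, (13) therefore follows from Hoeffding's inequality and a union bound over $2^k$ sets. A smaller set lies in a set $S'$ of size $\lceil\sqrt k\rceil$. Since $G(S')\le(1-\delta)^{k-|S'|}=o(1)$, monotonicity gives (13) for it too.

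For (14), let $\pi$ be the distribution of the $j$ missing parents in one cell, and let $t_i=E_\pi x_i$. Define the $j\times2^j$ matrix $L$ by $L_{ix}=\pi(x)(x_i-t_i)$, and let $M=LL^T$. We claim that, for $j\ge j_0(\epsilon,\delta)$, at least $(1-\epsilon)j$ eigenvalues of $M$ are at least $(1-\epsilon)2^{-j}$. Put $D=2^j\sum_x\pi(x)^2$ and $D_0=1/(\epsilon\delta^2)$.

Suppose that $D\ge D_0$. A combination of the rows other than row $i$ has the form $\pi(x)h(x)$, with $h$ not depending on $x_i$. Let $r,s$ be the masses at the two ends of an edge of the cube in direction $i$. Minimizing over $h$ on each edge shows that the squared distance from row $i$ to the span of the other rows is at least

$$\sum_{\text{edges}}\frac{4r^2s^2}{r^2+s^2}\ge\delta^2\sum_{\text{edges}}(r^2+s^2)=\delta^2D2^{-j}.$$

This squared distance equals $1/(M^{-1})_{ii}$. So $\operatorname{tr}M^{-1}\le\epsilon j2^j$, and at most $\epsilon j$ eigenvalues are below $2^{-j}$.

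Suppose instead that $D<D_0$, and let $\Sigma$ be the covariance matrix of $\pi$. Projecting the rows of $L$ on the orthonormal vectors $2^{-j/2}x_l$ gives $M\succeq2^{-j}\Sigma^2$. By Parseval's identity, $D=\sum_T(E_\pi\prod_{l\in T}x_l)^2$, so $\|\Sigma-\mathrm{Id}\|_F\le3D_0$. At most $36D_0^2/\epsilon^2$ eigenvalues of $\Sigma$ are thus below $1-\epsilon/2$. The claim follows.

Let $f_c$ be the part of the table in cell $c$, and $L_c$ the matrix for that cell. The $i$th entry of $L_cf_c$ is the covariance of $x_i$ and $f$ in the cell. Since $\operatorname{Var}x_i\le1$, we have $Q(S,i)\ge\sum_cP(c)(L_cf_c)_i^2$. By the claim,

$$\sum_{i\in PA\setminus S}Q(S,i)\ge(1-\epsilon)2^{-j}f^T\Gamma f,\qquad\Gamma=\bigoplus_cP(c)\Pi_c,$$

where the $\Pi_c$ are orthogonal projections of rank $\ell=\lceil(1-\epsilon)j\rceil$ that do not depend on $f$.

For independent centered entries bounded by 1, the Hanson–Wright inequality [Rudelson and Vershynin, 2013] states that

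$$\Pr\{|f^T\Gamma f-Ef^T\Gamma f|\ge t\}\le2\exp\left(-c_0\min\{t^2/\|\Gamma\|_F^2,\ t/\|\Gamma\|\}\right)$$

for an absolute constant $c_0>0$. Here the mean is $\sigma^2\ell$. With $s=|S|$, we also have $\|\Gamma\|\le(1-\delta)^s$ and $\|\Gamma\|_F^2\le\ell(1-\delta)^s$. So, for a constant $c_1>0$, the probability that $f^T\Gamma f<(1-\epsilon)\sigma^2\ell$ for some $S$ is at most

$$\sum_{s<k}\binom ks\,2\exp\left(-c_1(k-s)(1-\delta)^{-s}\right).$$

Splitting the sum at $s=\sqrt k$ shows that it tends to zero. Averaging over $i$ and rescaling $\epsilon$ proves (14).

### 5.2 The data

Fix the table. Let $\eta(S)$ be the Kullback–Leibler divergence of the empirical law of $(X_S,Y)$ from the true law. For an empirical divergence $\eta$ on $d$ points, [Agrawal, 2020, Theorem I.3] gives $Ee^{t\eta}\le(1-t/N)^{-(d-1)}$ for $0\le t<N$. Taking $t=N/2$ and a union bound, we find that w.h.p., for every set $S$ of candidates,

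$$\eta(S)\le\frac{2^{|S|+2}+4(|S|+1)\ln n}N=o(u(S)).\tag{15}$$

The last step uses $\ln n=o(\ln N)$. We deduce that, for each fixed $\epsilon>0$,

$$\hat\Phi(S)-\hat\Phi(S\cap PA)=o(u(S)),\tag{16}$$

$$|\hat\Phi(S)-\Phi(S)|\le\epsilon\Phi(S)+o(u(S)),\tag{17}$$

$$\hat\Phi(S+i)-\hat\Phi(S)\ge\tfrac{1-\epsilon}2\,Q(S,i)-o(u(S)).\tag{18}$$

The left side of (16) is an empirical conditional mutual information. By (A2), the true law satisfies the corresponding conditional independence. The left side is therefore at most $\eta(S)$.

For the other two bounds, the chain rule, Pinsker's inequality and the Hellinger bound give

$$\sum_c\hat P(c)(\hat y_c-y_c)^2\le2\eta(S),\qquad\sum_c\left(\sqrt{\hat P(c)}-\sqrt{P(c)}\right)^2\le\eta(S).\tag{19}$$

We set $\hat y_c=y_c$ in empty cells. We also have

$$|\phi(y')-\phi(y)|\le\epsilon\phi(y)+O_\epsilon\big((y'-y)^2\big),\qquad|P'-P|\le\epsilon P+O_\epsilon\big((\sqrt{P'}-\sqrt P)^2\big).$$

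The first inequality follows from Taylor's theorem near the origin and uniform continuity elsewhere. The second is elementary. Apply them to

$$|\hat\Phi(S)-\Phi(S)|\le\sum_c\hat P(c)|\phi(\hat y_c)-\phi(y_c)|+\sum_c|\hat P(c)-P(c)|\,\phi(y_c).$$

By (19), the right side is at most $O(\epsilon)\Phi(S)+O_\epsilon(\eta(S))$. This gives (17).

For (18), put $z_c=y_{c+}-y_{c-}$ and use (19) for $S+i$. By the convexity of $\phi(y)-y^2/2$, the left side of (18) is at least $\frac12\sum_c\hat w_c\hat z_c^2$. Call $c$ *bad* if the empirical probability of one of its halves is below $1-\epsilon$ times the true probability. Since $w_c\le P(c\pm)$, the bad cells contribute at most $16\eta(S+i)/\epsilon^2$ to $Q(S,i)$. In the other cells $\hat w_c\ge(1-\epsilon)w_c$. Finally,

$$\hat z_c^2\ge(1-\epsilon)z_c^2-\epsilon^{-1}(\hat z_c-z_c)^2,\qquad\sum_c\hat w_c(\hat z_c-z_c)^2\le2\eta(S+i).$$

Together with (15), these give (18) after rescaling $\epsilon$.

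## 6 Sample Size Analysis

We work on the high-probability events of Section 5.

If $S\not\subseteq PA$, then $u(S)-u(S\cap PA)\ge u(S)/2$. By (16), $S\cap PA$ then scores strictly better than $S$. So every optimal set lies in $PA$, and K3 never leaves $PA$. For subsets of $PA$, (13) and (17) give

$$\hat\Phi(S)=G(S)+o(1+1/\tau).\tag{20}$$

### 6.1 The two thresholds

For $S\subsetneq PA$, put $\theta=1-2^{|S|-k}\ge1/2$. By (3) and (20),

$$\frac{MDL(S)-MDL(PA)}N=G(PA)-G(S)-\frac\theta\tau+o(1+1/\tau).$$

Recall from (5) that $\lambda$ is bounded above and away from zero. If $\tau\lambda\ge1+\epsilon$, this difference is positive for every $S$. If $\tau\lambda\le1-\epsilon$, it is negative for the set attaining the minimum in (4).

Now suppose that $\tau\lambda\ge1$, and fix $\epsilon'>0$. We claim that every $S\subsetneq PA$ has a missing parent $i$ with

$$\hat\Phi(S+i)-\hat\Phi(S)\ge(1-\epsilon')\,\frac{\tau\lambda}\kappa\,u(S).\tag{21}$$

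Let $j=k-|S|$, so that $2^{-j}=\tau u(S)$. For $j\ge j_0$, the claim follows from (14) and (18) with a small enough $\epsilon$, because $\sigma^2/2=J/\kappa\ge(1-2^{-k})\lambda/\kappa$. For $j<j_0$, the bound (12) is at least a positive constant, and the claim follows from (20).

If $\tau\lambda\ge\kappa+\epsilon$, we can choose $\epsilon'$ so that the gain in (21) exceeds the penalty increase $u(S)$. K3 then continues until it reaches $PA$, where it stops.

**Theorem 2** *Assume (A1)–(A3) and fix $\epsilon>0$. With high probability:*

1. *If $\tau\lambda\le1-\epsilon$, then $PA$ does not minimize the MDL score.*
2. *If $\tau\lambda\ge1+\epsilon$, then $PA$ is the unique minimizer.*
3. *If $\tau\lambda\ge\kappa+\epsilon$, then K3 returns $PA$.*

Exhaustive search thus has a sharp threshold at $N^*\sim k2^{k-1}\ln2/\lambda$, and $(\kappa+\epsilon)N^*$ cases suffice for K3.

### 6.2 Removing the stopping rule

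Let *K3-path* make $\min(n,\lfloor\log_2N\rfloor)$ greedy additions, whether or not they lower the score. It returns the best set it has visited. This depth is slightly above the bound on optimal parent sets in Theorem 1 of [Tian, 2000].

Suppose that $\tau\lambda\ge1+\epsilon$. At each $S\subsetneq PA$, some parent gains a constant multiple of $u(S)$, by (21). Every non-parent gains $o(u(S))$, by (16). So the first $k$ additions produce $PA$, which is optimal by Theorem 2.

**Theorem 3** *Assume (A1)–(A3). If $\tau\lambda\ge1+\epsilon$, then w.h.p. K3-path returns the global MDL optimum $PA$, using $O(n\log N)$ score evaluations.*

### 6.3 Uniform parents

Let $p$ be uniform. For $S\subseteq PA$ with $j=k-|S|$, we have $G(S)=J_j$, the expectation of $\phi$ at the mean of $2^j$ independent copies of $R$.

Taking $t=0$ in (10) gives $J_j\le J_{j-1}/2$, so $J_j\le2^{-j}J$. By (4) and (5), it follows that $J\le\lambda\le J/(1-2^{-k})$. Also, $y^2/2\le\phi(y)\le y^2/2+y^4$ gives $2^jJ_j\to\sigma^2/2$ as $j\to\infty$. Hence

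$$\frac{J-J_j}{(2^j-1)(J_{j-1}-J_j)}\to\kappa,$$

which shows that the constant in Theorem 1 is best possible.

The quantity $2^j\Phi(S)$ is the mean of the $2^{|S|}$ independent variables $2^j\phi(y_c)$. Their expectation is at least $\sigma^2/2$. They are uniformly subexponential, because they are at most $(2^{j/2}y_c)^2$. By Bernstein's inequality, a relative error of $\epsilon$ has probability at most $2\exp(-c_22^{|S|})$, for a constant $c_2>0$.

Put $s_0=\lceil2\log_2\log_2k\rceil$. There are at most $k^s$ sets of size $s$, and $2^s/(s\ln k)\to\infty$ uniformly for $s\ge s_0$. A union bound and (17) show that, for bounded $\tau$, w.h.p.

$$\hat\Phi(S)=\big(\tau\,2^jJ_j+o(1)\big)\,u(S)\quad\text{for all }S\subseteq PA\text{ with }|S|\ge s_0.\tag{22}$$

If $\tau J\le1-\epsilon$, every such set has $\hat\Phi(S)\le(1-\epsilon+o(1))u(S)$. Since $u(\emptyset)=o(u(S))$, it scores worse than the empty set.

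If K3 reaches a set $S$ of size $s_0$, then by (22) each remaining parent gains

$$(\tau\sigma^2/2+o(1))\,u(S)=(\tau J/\kappa+o(1))\,u(S).$$

When $\tau J\le\kappa-\epsilon$, this is less than $u(S)$, and K3 stops.

**Theorem 4** *Assume (A2) and (A3), and let the parents be uniformly distributed. Then $\lambda\to J$, and with high probability:*

1. *If $\tau\lambda\le1-\epsilon$, every optimal parent set has fewer than $\lceil2\log_2\log_2k\rceil$ elements.*
2. *If $\tau\lambda\le\kappa-\epsilon$, K3 returns at most $\lceil2\log_2\log_2k\rceil$ parents.*

*In particular, the factor $\kappa$ in Theorem 2 cannot be reduced.*

## 7 Examples

Table 1 evaluates the results for three standard priors. Its last two columns give the asymptotic thresholds for uniform parents, in units of $k2^k$ cases.

Table 1: The worst-case factor $\kappa$ and the thresholds for uniform parents.

| Table prior | $\alpha$ | $J$ | $\kappa$ | Exhaustive search | K3 |
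|---|---|---|---|---|---|
| Boolean function | $0$ | $\ln2$ | $2\ln2\approx1.386$ | 0.500 | 0.693 |
| Jeffreys | $1/2$ | $1-\ln2$ | $4-4\ln2\approx1.227$ | 1.129 | 1.386 |
| Uniform | $1$ | $\ln2-1/2$ | $6\ln2-3\approx1.159$ | 1.794 | 2.079 |

For uniform tables and parents, one method recovers $PA$ and the other fails only in a range of sample sizes that spans about 16%. Below that range, even the exact optimum contains almost none of the true parents. This agrees qualitatively with both of Tian's observations. The theorems are asymptotic, however, and make no numerical prediction for his networks.

The independence in (A2) cannot simply be dropped. Fix $k$ and $\alpha>0$, take uniform parents, and add every product $X_iX_l$ with $i<l$ as a candidate. With $X_0=1$, the candidates correspond to the edges of the complete graph on $\{0,\dots,k\}$. Permuting its vertices permutes the candidates transitively and preserves the law of the table. Ties have probability zero, so the most informative candidate is a parent with probability $2/(k+1)$.

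Now flip each added candidate independently with a small probability $\xi>0$. As $N\to\infty$, exhaustive search returns $PA$, because MDL is consistent for strictly positive distributions. In the same limit, K3 first picks a non-parent with a probability that tends to $1-2/(k+1)$ as $\xi\to0$. It never removes that variable.

## 8 Conclusion

For random tables, exhaustive MDL search saves at most a factor $\kappa$ in data over K3, and some parent distributions attain this factor. Continuing the greedy path to logarithmic depth removes the loss.

Three questions remain. The first is the value of the constant for variables with more than two states. The second is whether (A1) can be weakened to cover parents that are nearly determined by one another. The third is whether backward steps can keep the factor bounded when the other candidates depend on the parents. Theorem 1 holds for every distribution of the parents, so it remains available for the last two.

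## References

[Agrawal, 2020] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*. arXiv:1904.02291.

[Akutsu et al., 2003] T. Akutsu, S. Miyano and S. Kuhara. A simple greedy algorithm for finding functional relations: efficient implementation and average case analysis. *Theoretical Computer Science*.

[Arpe and Reischuk, 2006] J. Arpe and R. Reischuk. When does greedy learning of relevant features succeed? ECCC report TR06-065.

[Bouckaert, 1994] R. Bouckaert. Probabilistic network construction using the minimum description length principle. Technical report, Utrecht University.

[Brutzkus et al., 2020] A. Brutzkus, A. Daniely and E. Malach. ID3 learns juntas for smoothed product distributions. *COLT*.

[Chandrasekaran and Klivans, 2025] G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. Preprint.

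[Cooper and Herskovits, 1992] G. Cooper and E. Herskovits. A Bayesian method for the induction of probabilistic networks from data. *Machine Learning*.

[Das and Kempe, 2011] A. Das and D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*.

[de Campos et al., 2018] C. de Campos, M. Scanagatta, G. Corani and M. Zaffalon. Entropy-based pruning for learning Bayesian networks using BIC. *Artificial Intelligence*.

[Friedman and Yakhini, 1996] N. Friedman and Z. Yakhini. On the sample complexity of learning Bayesian networks. *UAI*.

[Gao and Aragam, 2021] M. Gao and B. Aragam. Efficient Bayesian network structure learning via local Markov boundary search. *NeurIPS*.

[Ing and Lai, 2011] C.-K. Ing and T. L. Lai. A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statistica Sinica*.

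[Koivisto, 2006] M. Koivisto. Parent assignment is hard for the MDL, AIC, and NML costs. *COLT*.

[Nayar and Oleszkiewicz, 2012] P. Nayar and K. Oleszkiewicz. Khinchine type inequalities with optimal constants via ultra log-concavity. *Positivity*.

[Reeves et al., 2019] G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*.

[Rudelson and Vershynin, 2013] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*.

[Suzuki, 1996] J. Suzuki. Learning Bayesian belief networks based on the minimum description length principle: an efficient algorithm using the B&B technique. *ICML*.

[Tian, 2000] J. Tian. A branch-and-bound algorithm for MDL learning Bayesian networks. *UAI*. arXiv:1301.3897.

[Zuk et al., 2006] O. Zuk, S. Margel and E. Domany. On the number of samples needed to learn the correct structure of a Bayesian network. *UAI*.
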